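# On the Converse of the Comparison Theorem in Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which linear operators can replace the operator $\Psi$ that Watanabe and Zheng use to unify continuous-time and discrete-time linear quadratic regulators (LQRs). A zero duality gap imposes no restriction, but the comparison theorem does. We prove that the dual inequality of an operator into $\mathbb S^n$ has a greatest solution for every positive definite weight if and only if the operator maps some positive semidefinite matrix, but none of rank below $n$, to a negative definite matrix. For $n\ge2$, if every positive definite matrix also occurs as a greatest solution, then the operator describes a controlled positive semigroup, although no state or dynamics is assumed. If least solutions exist as well, it is the continuous-time operator up to a linear substitution. For $n\ge3$, we characterize the controllable Kalman–Yakubovich–Popov inequalities in a similar way.

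## I. Introduction

In the linear quadratic regulator (LQR), one gain is optimal for all initial conditions. In dual terms, a linear matrix inequality (LMI) has a greatest solution. This is the comparison theorem for Riccati inequalities [1], [2]. For controllable systems, this Kalman–Yakubovich–Popov (KYP) inequality also has a least solution. Watanabe and Zheng [3] recently encoded continuous and discrete time in a linear operator $\Psi$ and proved strong duality for both at once. Their proof imports the comparison theorem separately for each of the two operators. This raises a question: *which property of $\Psi$ makes the comparison theorem true, and is there a third time domain?*

Many sufficient conditions are known. Greatest solutions exist under multiplicative noise [4], and for Riccati inequalities perturbed by positive operators [5], [6]. Briat [7] treats matrix-valued flows and jumps that preserve the semidefinite cone. Changes of frequency variable are handled in [8]. All of these works start from dynamics with a given structure. Pates and Rantzer [9, Th. 2] show that, for a fixed weight, a conic value function is linear exactly when a slice of the dual cone has a minimum element. They do not classify the operators for which this happens. For *polyhedra*, a converse theory goes back to Cottle and Veinott [10], who relate least elements to Leontief matrices. That work motivates our approach, and we know of no counterpart for LMIs.

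We give three answers. First, a rank test is necessary and sufficient for the comparison theorem (Theorem 1). The test also covers operators outside the positive-semigroup framework (Proposition 1). Second, once every positive definite value matrix is required to occur, that framework becomes necessary, and we construct the state from the operator (Theorem 2). Finally, asking for least solutions leaves only the classical operator (Theorem 3). A related condition singles out the controllable KYP inequalities among all LMIs in a symmetric matrix variable (Theorem 4).

Section II sets up the problem. Section III states the results, Section IV proves them, and Section V concludes.

## II. Problem formulation

We write $\nu_+(H)$ and $\nu_-(H)$ for the numbers of positive and negative eigenvalues of a symmetric matrix $H$. Both are subadditive, and neither increases under $H\mapsto G^\top HG$. A linear map on $\mathbb S^n$ is *positive* if it maps $\mathbb S^n_+$ into itself. Its adjoint is then positive, and an invertible positive map sends $\mathbb S^n_{++}$ into itself.

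### A. LQR with a general operator

Let $\Psi:\mathbb S^N\to\mathbb S^n$ be any linear operator. For a weight $M\in\mathbb S^N$ and a covariance $W\succeq0$, consider

$$
p^\star=\inf_{G\in\mathbb R^{N\times n},\ X\succeq0}\ \langle G^\top MG,X\rangle\quad\text{subject to}\quad \Psi(GXG^\top)+W=0, \tag{Primal}
$$

$$
d^\star=\sup_{P\in\mathcal D(M)}\langle P,W\rangle,\qquad \mathcal D(M):=\{P\in\mathbb S^n:\Psi^*(P)+M\succeq0\}. \tag{Dual}
$$

For a matrix $\Gamma$ with $N$ rows, let $\Psi[\Gamma]$ be the operator $Z\mapsto\Psi(\Gamma Z\Gamma^\top)$. We call it a *plant* of $\Psi$. The problems in [3] use $\Psi_{\rm ct}[\Gamma]$ and $\Psi_{\rm dt}[\Gamma]$ with $M=\operatorname{diag}(Q,R)$ and

$$
\Psi_{\rm ct}^*(P)=\begin{bmatrix}0&P\\P&0\end{bmatrix},\quad
\Psi_{\rm dt}^*(P)=\begin{bmatrix}P&0\\0&-P\end{bmatrix},\quad
\Gamma=\begin{bmatrix}A&B\\I&0\end{bmatrix},\quad G=\begin{bmatrix}I\\K\end{bmatrix}.
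$$

We allow a general gain $G$ because a general operator comes with no splitting into states and inputs.

A gain $G$ is *stabilizing* if $-\Psi[G]$ has a positive inverse. Such a gain has rank $n$, and the property depends only on its range. The operator $\Psi$ is *stabilizable* if $\Psi(Z)\prec0$ for some $Z\succeq0$.

Known results show that strong duality does not distinguish between operators.

**Lemma 1.** *Let $M\succ0$, and suppose $\Psi(Z)+W=0$ for some $Z\succeq0$. Then (Primal) has a minimizer and $p^\star=d^\star$.*

*Proof.* Minimize $\langle M,Z\rangle$ over all such $Z$. The dual of this semidefinite program is (Dual), where $P=0$ is strictly feasible, so the values agree [11, Th. 3.1]. The optimal set is a nonempty compact face of the feasible set. An extreme point of a semidefinite program with $k$ equality constraints has rank $r$ with $r(r+1)/2\le k$ [12]. Here $k=n(n+1)/2$, so some minimizer has the form $GXG^\top$. ∎

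### B. The comparison property

We say that $\Psi$ has the **comparison property** if, for every $M\succ0$, the set $\mathcal D(M)$ has a greatest element $P^\star(M)$ in the order $\preceq$. Its set of *value matrices* is then

$$
\mathcal V=\{P^\star(M):M\succ0\}.
$$

We call $\Psi$ a **time domain** if, in addition, every $P\succ0$ belongs to $\mathcal V$.

*Remark 1.* For $N=2n$, these definitions involve only the data used in [3]. With $B=I$, the matrix $\Gamma$ is invertible. Completing the square shows that $\Gamma^{-\top}\operatorname{diag}(Q,R)\Gamma^{-1}$ runs through all of $\mathbb S^{2n}_{++}$ as $A$, $Q\succ0$ and $R\succ0$ vary.

The structure assumed in earlier work can be described as follows. A **state map** for $\Psi$ is a matrix $E\in\mathbb R^{n\times N}$ of rank $n$ such that

$$
p^\top Ez=0\quad\Longrightarrow\quad p^\top\Psi(zz^\top)p\ge0. \tag{1}
$$

If $EG=I$, then (1) makes $\Psi[G]$ cross-positive. Equivalently, the flow $\dot X=\Psi(GXG^\top)$ preserves $\mathbb S^n_+$ [13]. For example, a matrix $E$ of rank $n$ is a state map whenever

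$$
\Psi^*(P)=E^\top PF+F^\top PE+\Pi(P)
$$

and $\Pi$ preserves positive semidefiniteness. This includes deterministic and stochastic LQRs in both continuous and discrete time.

A state map also restores the usual form of the gain. If $G$ is stabilizing and $EGv=0$, then (1) gives $\Psi[G](vv^\top)\succeq0$, so $vv^\top\preceq0$ and $v=0$. Thus $EG$ is invertible. In coordinates with $E=[I\ \ 0]$, the range of $G$ is the graph of a feedback $u=Kx$.

### C. Problem statement

**Problem 1.** Characterize the operators with the comparison property and the time domains. Determine when the existence of least solutions forces the classical form.

## III. Operators with the comparison property

We state the results here and prove them in Section IV.

### A. A rank test

**Theorem 1 (Comparison theorem and its converse).** *For a linear operator $\Psi:\mathbb S^N\to\mathbb S^n$, the following are equivalent.*

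1. *$\Psi$ has the comparison property.*
2. *$\Psi$ is stabilizable, and*
$$
Z\succeq0,\quad\Psi(Z)\prec0\quad\Longrightarrow\quad\operatorname{rank}Z\ge n. \tag{2}
$$
3. *For each $M\succ0$, one stabilizing gain is optimal in (Primal) for all $W\succeq0$.*

*In this case, every nonempty $\mathcal D(M)$, even with $M$ indefinite, has a greatest element $P^\star$, and $p^\star=d^\star=\langle P^\star,W\rangle$ for all $W\succeq0$.*

Condition (2) passes from $\Psi$ to all of its plants. By subadditivity, it holds whenever each $\Psi(zz^\top)$ has at most one negative eigenvalue. This is the case for every operator with a state map. In particular, the existence of greatest solutions in the two settings of [3] has a common explanation: neither $yx^\top+xy^\top$ nor $yy^\top-xx^\top$ can have two negative eigenvalues.

### B. Time domains

**Theorem 2 (Classification).** *For $n\ge2$, the following are equivalent.*

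1. *$\Psi$ is a time domain.*
2. *For every $P\succeq0$,*
$$
\nu_-(\Psi^*(P))=\operatorname{rank}P. \tag{3}
$$
3. *$\Psi$ has a state map, and $\nu_-(\Psi^*(P))\ge n$ for every $P\succ0$.*

Statement 1 concerns only the order structure of an LMI. Statement 3 supplies a state and cone-preserving closed-loop dynamics.

Both $\Psi_{\rm ct}$ and $\Psi_{\rm dt}$ satisfy (3). So does the operator of Itô equations, whose adjoint is $\operatorname{diag}(\Psi_{\rm ct}^*(P),P)$. Least solutions separate the first two from the third.

### C. Least solutions and rigidity

Replacing $\Psi$ by $-\Psi$ replaces $\mathcal D(M)$ by $-\mathcal D(M)$. Least solutions therefore correspond to the comparison property in reversed time.

**Theorem 3 (No third reversible time domain).** *For $n\ge2$, the following are equivalent.*

1. *$\Psi$ is a time domain, and $\mathcal D(M)$ has a least element for every $M\succ0$.*
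2. *$\Psi=\Psi_{\rm ct}[S]$ for some $S\in\mathbb R^{2n\times N}$ of rank $2n$.*

Discrete time is the case $S=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}$, the Cayley transform. The theorem assumes no Kronecker structure and no relation between $N$ and $n$.

An individual plant need not attain every positive definite value matrix. To characterize plants, we replace that requirement by one on solutions that vanish on a prescribed subspace.

**Theorem 4 (Characterization of KYP inequalities).** *For $n\ge3$, the following are equivalent.*

1. *For every $M\succ0$ and every subspace $\mathcal N\subseteq\mathbb R^n$, the set $\{P\in\mathcal D(M):P\mathcal N=0\}$ has a greatest and a least element.*
2. *There are a controllable pair $(A,B)$ and an invertible matrix $S$ such that*
$$
\Psi^*(P)=S^\top\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}S. \tag{4}
$$

The next example shows that greatest and least solutions alone do not force (4).

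**Proposition 1.** *Let $n\ge2$, $Ax=(x_2,\dots,x_n,0)^\top$ and $B=e_n$. Define $\Psi:\mathbb S^{n+2}\to\mathbb S^n$ by*

$$
\Psi^*(P)=\begin{bmatrix}A^\top P+PA&PB&0\\B^\top P&0&0\\0&0&2P_{n-1,n}\end{bmatrix}.
$$

*Both $\Psi$ and $-\Psi$ have the comparison property. However, $\Psi$ has no state map, and no invertible linear change of the variable $P$ brings it to the form (4). For $n=2$, it satisfies statement 1 of Theorem 4.*

Formally, this is a chain of integrators with control-dependent noise whose covariance is indefinite. It shows that Theorem 1 applies beyond positive semigroups in every dimension $n\ge2$. It also shows that we cannot drop the condition on value matrices from Theorems 2 and 3, nor the subspaces or the bound $n\ge3$ from Theorem 4. The proof is in Appendix B.

## IV. Proofs via rank and inertia

Throughout this section, put

$$
H(P)=-\Psi^*(P),\qquad T_G=-\Psi[G],\qquad\text{so that}\quad T_G^*(P)=G^\top H(P)G.
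$$

Thus $\mathcal D(M)=\{P:H(P)\preceq M\}$. For a stabilizing $G$, let $P_G=(T_G^*)^{-1}(G^\top MG)$. This matrix depends on $G$ only through its range, and the cost of $G$ in (Primal) is $\langle P_G,W\rangle$. Since $T_G^*(P_G-P)=G^\top(M-H(P))G$, we have

$$
P\preceq P_G\qquad\text{for all }P\in\mathcal D(M). \tag{5}
$$

We also use Finsler's lemma: if a symmetric matrix $U$ is positive definite on the kernel of an orthogonal projector $\Pi$, then $U+s\Pi\succ0$ for large $s$.

### A. Proof of Theorem 1

We begin with a Lyapunov-type lemma, in the spirit of Schneider [14].

**Lemma 2.** *Let $T:\mathbb S^n\to\mathbb S^n$ be linear. If the set $\{X\succeq0:T(X)\succ0\}$ is nonempty and contains no singular matrix, then $T$ has a positive inverse.*

*Proof.* Take $X$ in this set. If $T(Y)=0$ with $Y\ne0$, then the line $X+tY$ meets the boundary of $\mathbb S^n_+$, which gives a singular member. Hence $T$ is invertible.

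The set $\{W\succ0:T^{-1}(W)\succeq0\}$ is nonempty and closed in $\mathbb S^n_{++}$. It equals $\{W\succ0:T^{-1}(W)\succ0\}$, so it is also open. It is therefore all of $\mathbb S^n_{++}$, and continuity finishes the proof. ∎

Consequently, under (2), a gain $G$ is stabilizing as soon as $T_G(X)\succ0$ for one $X\succeq0$.

**Proof of 2 ⇒ 3 and 3 ⇒ 1.** Fix $M\succ0$. Under either hypothesis, some stabilizing $G$ is optimal for some $W_0\succ0$. Under statement 2, this follows from Lemmas 1 and 2.

By Lemma 1, there are $P_k\in\mathcal D(M)$ with $\langle P_G-P_k,W_0\rangle\to0$. By (5), this forces $P_k\to P_G$. Hence $P_G$ lies in $\mathcal D(M)$ and is its greatest element. For any $W\succeq0$, the cost of $G$ equals the dual objective at $P_G$, so $G$ is optimal by weak duality.

**Proof of 1 ⇒ 2.** Suppose $\Psi$ is not stabilizable. Separating $-\Psi(\mathbb S^N_+)$ from $\mathbb S^n_{++}$ gives a nonzero $P\succeq0$ with $H(P)\preceq0$. Then $tP\in\mathcal D(I)$ for all $t>0$, so no greatest element exists.

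Next, suppose $Z\succeq0$ has rank $r<n$ and $W_0:=-\Psi(Z)\succ0$. Write $Z=VV^\top$ with $V\in\mathbb R^{N\times r}$. Since $\dim\mathbb S^r<\dim\mathbb S^n$, some $P\neq0$ satisfies $V^\top H(P)V=0$. Changing its sign if necessary, assume $\lambda_{\max}(P)>0$.

Let $\Pi$ be the orthogonal projector onto $\ker Z$. For each $t>0$, Finsler's lemma gives $s>0$ such that $M=I+s\Pi$ satisfies $tH(P)\preceq M$. Thus $P^\star(M)$ dominates both $0$ and $tP$, and

$$
t\,\lambda_{\max}(P)\,\lambda_{\min}(W_0)\le\langle P^\star(M),W_0\rangle\le\langle M,Z\rangle=\operatorname{Tr}Z.
$$

This is impossible for large $t$.

**Proof of the last assertion.** Take $P_0\in\mathcal D(M)$. Replacing $M$ by $M-H(P_0)$ translates $\mathcal D(M)$ by $-P_0$ and lowers both values by $\langle P_0,W\rangle$. We may therefore assume $M\succeq0$.

As $\epsilon\downarrow0$, the matrices $P_\epsilon=P^\star(M+\epsilon I)$ decrease, and each dominates the nonempty set $\mathcal D(M)$. Their limit $P^\star$ lies in $\mathcal D(M)$, so it is the greatest element. Finally, $\langle P^\star,W\rangle=d^\star\le p^\star\le\langle P_\epsilon,W\rangle$ for every $\epsilon>0$. ∎

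### B. Proof of Theorem 2: the inertia identity

**Lemma 3.** *Suppose $\Psi$ has the comparison property.*

*(a) $P\in\mathcal V$ if and only if $T_G^*(P)\succ0$ for some stabilizing $G$. In particular, $\mathcal V$ is a nonempty open subset of $\mathbb S^n_{++}$.*

*(b) If $P\in\mathcal V$, then every $G$ with $T_G^*(P)\succ0$ is stabilizing.*

*Proof.* (a) The preceding proof gives $P^\star(M)=P_G$ for a stabilizing $G$, and $T_G^*(P_G)=G^\top MG\succ0$. Conversely, let $G$ be stabilizing with $T_G^*(P)\succ0$, and let $\Pi$ project orthogonally onto $\ker G^\top$. For large $s$, the weight $M=H(P)+s\Pi$ is positive definite. For this weight, $P=P_G\in\mathcal D(M)$, so (5) gives $P=P^\star(M)$.

(b) Let $\mathcal G$ be the set of $n$-dimensional subspaces on which $H(P)$ is positive definite. Let $\Pi_+$ project orthogonally onto the positive eigenspace of $H(P)$. The path $\Pi_+G+t(I-\Pi_+)G$, $0\le t\le1$, joins any member of $\mathcal G$, within $\mathcal G$, to a subspace of that eigenspace. Since Grassmannians are connected, $\mathcal G$ is connected.

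The stabilizing members form a nonempty subset by (a), and an open one by Lemma 2. To see that it is closed, let stabilizing gains $G_k$ converge to $G$ with $T_G^*(P)\succ0$. The matrices $X_k=T_{G_k}^{-1}(I)\succeq0$ satisfy

$$
\langle T_{G_k}^*(P),X_k\rangle=\operatorname{Tr}P,
$$

so they are bounded. A limit point $X\succeq0$ satisfies $T_G(X)=I$, and Lemma 2 shows that $G$ is stabilizing. ∎

We note that (3) is equivalent to

$$
\nu_+(H(pp^\top))\le1\ \text{ for all }p,\qquad \nu_+(H(P))\ge n\ \text{ for all }P\succ0. \tag{6}
$$

Indeed, the first condition gives $\nu_+(H(P))\le\operatorname{rank}P$ for $P\succeq0$. For the reverse inequality, choose $P'\succeq0$ of rank $n-\operatorname{rank}P$ with $P+P'\succ0$, and use subadditivity. A state map implies the first condition in (6), which proves **3 ⇒ 2**.

**Proof of 1 ⇒ 2.** Lemma 3(a) gives the second condition in (6). Suppose $H(pp^\top)$ has two eigenvalues greater than some $\mu>0$. Put $P_k=pp^\top+I/k\in\mathcal V$. Let $G_k$ consist of orthonormal eigenvectors for the $n$ largest eigenvalues of $H(P_k)$, in decreasing order. Then $\Lambda_k=T_{G_k}^*(P_k)$ is diagonal and positive definite, and $G_k$ is stabilizing by Lemma 3(b). For large $k$, the first two diagonal entries of $\Lambda_k$ exceed $\mu$.

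The symmetric matrices supported in the leading $2\times2$ block form a three-dimensional space. We can therefore choose one, $Y_k$, with spectral norm $\mu$ such that

$$
R_k:=(T_{G_k}^*)^{-1}(Y_k)\quad\text{satisfies}\quad p^\top R_kp=0.
$$

From $-\Lambda_k\preceq Y_k\preceq\Lambda_k$ we obtain $-P_k\preceq R_k\preceq P_k$. Every limit point of the bounded sequence $R_k$ lies between $-pp^\top$ and $pp^\top$, so it is a multiple of $pp^\top$. The constraint makes this multiple zero. Hence $R_k\to0$, which contradicts $\|G_k^\top H(R_k)G_k\|=\mu$.

**Proof of 2 ⇒ 1.** By (3), no singular $P\succeq0$ satisfies $T_G^*(P)\succ0$. Applying Lemma 2 to $T_G^*$ gives

$$
P\succeq0,\quad T_G^*(P)\succ0\quad\Longrightarrow\quad G\text{ is stabilizing}. \tag{7}
$$

In particular, stabilizing gains exist, because $\nu_+(H(I))=n$.

Fix $M\succ0$, and minimize $\operatorname{Tr}P_G$ over stabilizing gains. Take a minimizing sequence $G_k$ with orthonormal columns. Since $P_{G_k}\succeq0$, a subsequence of $(G_k,P_{G_k})$ converges to some $(G,P)$. Then $P\succeq0$ and $T_G^*(P)=G^\top MG\succ0$. By (7), $G$ is stabilizing, and $P=P_G$ attains the minimum.

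We now use a policy improvement step, as in Kleinman's method [15]. Let $U=M-H(P)$, so that $G^\top UG=0$. Suppose $v^\top Uv<0$ for some $v$. Choose independent vectors $y_1,\dots,y_{n-1}$ in the range of $G$ with $y_i^\top Uv=0$. The gain $G'=[v\ y_1\ \cdots\ y_{n-1}]$ has rank $n$, and $D=-G'^\top UG'$ is nonzero and positive semidefinite.

Since $T_{G'}^*(P)=G'^\top MG'+D\succ0$, the gain $G'$ is stabilizing by (7). Then $P-P_{G'}=(T_{G'}^*)^{-1}(D)$ is nonzero and positive semidefinite, contrary to minimality. Hence $U\succeq0$, and $P$ is the greatest element of $\mathcal D(M)$ by (5).

Finally, (3), (7) and Lemma 3(a) show that every $P\succ0$ lies in $\mathcal V$. ∎

### C. Proof of Theorem 2: construction of the state

We need an elementary fact about quadratic forms.

**Lemma 4.** *If $\nu_+(U)\le1$, $z^\top Uz\ge0$ and $Uz\ne0$, then $U$ is negative semidefinite on $(Uz)^\perp$.*

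*Proof.* Suppose $y^\top Uz=0$ and $y^\top Uy>0$. Since $\nu_+(U)\le1$, the form $U$ is negative semidefinite on $(Uy)^\perp$. This hyperplane contains $z$, and $z^\top Uz\ge0$, so $z$ lies in the kernel of the restricted form. Together with $y^\top Uz=0$, this gives $Uz=0$, a contradiction. ∎

The next lemma shows that (3) forces linear identities.

**Lemma 5.** *Assume (3). Let $P\succeq0$ and $H(P)z=0$.*

*(a) $z^\top H(LP+PL^\top)z=0$ for every $L\in\mathbb R^{n\times n}$.*

*(b) $H(Y)z=0$ for every $Y\in\mathbb S^n$ with $\operatorname{range}Y\subseteq\operatorname{range}P$.*

*Proof.* Let $r=\operatorname{rank}P$.

(a) Otherwise, after changing the sign of $L$, the expression equals some $c>0$. Choose $V\in\mathbb R^{N\times r}$ with $V^\top H(P)V=I$, and put $P_t=(I+tL)P(I+tL)^\top$. For small $t>0$,

$$
[V\ z]^\top H(P_t)[V\ z]=\begin{bmatrix}I+O(t)&O(t)\\O(t)&ct+O(t^2)\end{bmatrix}\succ0. \tag{8}
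$$

Thus $\nu_+(H(P_t))\ge r+1$, which contradicts (3).

(b) Write $P=\sum_{i=1}^rp_ip_i^\top$, and put $U_i=H(p_ip_i^\top)$. Each $p_ip_i^\top$ has the form $LP+PL^\top$, so (a) gives $z^\top U_iz=0$. Let $a_i=U_iz$ if this vector is nonzero. Otherwise, let $a_i$ be an eigenvector for the positive eigenvalue of $U_i$.

In both cases $U_i$ is negative semidefinite on $a_i^\perp$, by Lemma 4 in the first case. So $H(P)$ is negative semidefinite on $\{a_1,\dots,a_r\}^\perp$. As $\nu_+(H(P))=r$, the $a_i$ are independent. Since $\sum_iU_iz=0$, every $U_iz$ must vanish.

Every direction in the range of $P$ occurs as that of $p_1$ in some such decomposition. The claim follows by linearity. ∎

Now put

$$
P_0=I-e_1e_1^\top,\qquad H_0=H(P_0),\qquad H_1=H(e_1e_1^\top),\qquad \mathcal K=\ker H_0.
$$

For $z\in\mathcal K$, Lemma 5(b) shows that $H(Y)z$ depends only on $Ye_1$. Also, every $Y\in\mathbb S^n$ with $Y_{11}=0$ has the form $LP_0+P_0L^\top$. Using Lemma 5(a) and polarization, we obtain matrices $E_z\in\mathbb R^{n\times N}$ such that

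$$
H(Y)z=E_z^\top Ye_1,\qquad z^\top H(Y)z'=Y_{11}\,z^\top H_1z'\qquad(z,z'\in\mathcal K,\ Y\in\mathbb S^n). \tag{9}
$$

**Proof of 2 ⇒ 3.** Let $\mathcal Z\subseteq\mathcal K$ be the common kernel of all the matrices $H(Y)$. We claim that some $z\in\mathcal K\setminus\mathcal Z$ satisfies $z^\top H_1z\ge0$.

Otherwise, $H_1$ is negative definite on $\mathcal K\cap\mathcal Z^\perp$. As in (8), for small $t>0$ the matrix $H_0+tH_1$ is negative definite on the sum of this space and the negative eigenspace of $H_0$. Adding $\mathcal Z$ gives a subspace of codimension $n-1$ on which it is negative semidefinite. This contradicts (3) at $P_0+te_1e_1^\top\succ0$.

For such a $z$, put $E=E_z$, which is nonzero. Consider the dense set of vectors $p$ with $e_1^\top p\ne0$ and $E^\top p\ne0$. For these, (9) gives

$$
H(pp^\top)z=(e_1^\top p)E^\top p\ne0,\qquad z^\top H(pp^\top)z\ge0.
$$

By Lemma 4, $H(pp^\top)$ is negative semidefinite on $(E^\top p)^\perp$. This is (1) for these $p$.

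Summing over a basis of such vectors gives $P\succ0$ with $H(P)$ negative semidefinite on $\ker E$. By (3), $\operatorname{rank}E=n$. The hyperplane $(E^\top p)^\perp$ therefore varies continuously with $p\ne0$, and (1) extends to all $p$. ∎

### D. Proof of Theorem 3

Under statement 2, both $\Psi$ and $-\Psi$ satisfy (3), so Theorem 2 gives statement 1.

Conversely, assume statement 1. We first show that $-\Psi$ is a time domain. By Lemma 3(a), its set $\mathcal V_-$ of value matrices is a nonempty open subset of $\mathbb S^n_{++}$ on which $\nu_-(H(P))\ge n$. By Lemma 5(b), the kernel of $H(P)$ is the same for all $P\succ0$. Hence the inertia is constant on $\mathbb S^n_{++}$, and $\nu_-(H(P))\ge n$ throughout.

Let $P_k\in\mathcal V_-$ converge to $P\succ0$. Choose $G$ with $G^\top H(P)G\prec0$. The same inequality holds at $P_k$ for large $k$, so $G$ is stabilizing for $-\Psi$ by Lemma 3(b). Lemma 3(a) then gives $P\in\mathcal V_-$. By connectedness, $\mathcal V_-=\mathbb S^n_{++}$.

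Theorem 2 now applies to both signs:

$$
\nu_+(H(P))=\nu_-(H(P))=\operatorname{rank}P\qquad(P\succeq0).
$$

The ranks of $H_0$, $H_1$ and $H_0+H_1$ are $2n-2$, $2$ and $2n$. So the ranges of $H_0$ and $H_1$ meet only in $0$. Write $H_1=-C^\top JC$, where $C\in\mathbb R^{2\times N}$ has rank two and $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. The condition on the ranges gives $C\mathcal K=\mathbb R^2$. We can thus choose $V=[z_1\ z_2]$ with columns in $\mathcal K$ and $V^\top H_1V=-J$.

Let $E_i=E_{z_i}$. Take $p$ with $\alpha=e_1^\top p\ne0$, and put $U=H(pp^\top)$. By (9),

$$
V^\top UV=-\alpha^2J,\qquad UV=\alpha\,[E_1^\top p\ \ E_2^\top p].
$$

Since $U$ has rank two and $V^\top UV$ is invertible,

$$
U=UV(V^\top UV)^{-1}V^\top U=-E_1^\top pp^\top E_2-E_2^\top pp^\top E_1.
$$

By continuity and linearity, $\Psi^*(P)=E_1^\top PE_2+E_2^\top PE_1$ for all $P$. This says that $\Psi=\Psi_{\rm ct}[S]$ with $S=[E_1^\top\ E_2^\top]^\top$. Finally, $S$ has rank $2n$ because $\Psi^*(I)$ does. ∎

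### E. Proof of Theorem 4

Let $C\in\mathbb R^{k\times n}$ have full row rank and kernel $\mathcal N$. The map $\tilde P\mapsto C^\top\tilde PC$ is an order isomorphism from $\mathbb S^k$ onto $\{P:P\mathcal N=0\}$. Statement 1 therefore says that all the operators $\pm C\Psi(\cdot)C^\top$ have the comparison property. By Theorem 1, this is equivalent to

$$
\Psi\text{ and }-\Psi\text{ are stabilizable},\qquad \nu_\pm(\Psi(zz^\top))\le1\ \text{ for all }z. \tag{10}
$$

For necessity, take $k=n$ and $k=2$. Sufficiency follows from subadditivity.

Statement 2 implies (10), because a controllable pair can be stabilized in both directions of time. For the converse we use the following lemma, proved in Appendix A.

**Lemma 6.** *If $n\ge3$ and (10) holds, then $\Psi(Z)=EZF^\top+FZE^\top$ for some $E,F\in\mathbb R^{n\times N}$.*

Stabilizability forces $E$ to have rank $n$. Write $E=[I\ \ 0]S$ with $S$ invertible, and define $[A\ \ B]=FS^{-1}$. This gives (4).

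If $(A,B)$ were uncontrollable, some nonzero $g\in\mathbb C^n$ would satisfy $g^*F=\lambda g^*E$. Then $g^*\Psi(Z)g=2\operatorname{Re}(\lambda)\,g^*EZE^\top g$ could not take both signs on $\mathbb S^N_+$. This contradicts (10). ∎

## V. Conclusion

We showed that the comparison theorem behind LQR duality is equivalent to stabilizability together with a rank test. When all positive definite value matrices occur, the operator must have a state and cone-preserving closed-loop dynamics. When time can also be reversed, only the classical operator remains, with continuous and discrete time as two choices of coordinates.

Without the extra hypotheses of Theorems 3 and 4, Theorem 1 still characterizes the operators with both greatest and least solutions. We do not have a normal form for them, and Proposition 1 shows that any such form must include nonclassical operators.

## Appendix

### A. Proof of Lemma 6

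Put $q(z)=\Psi(zz^\top)$, a symmetric matrix of quadratic forms. By (10), it has rank at most two, and

$$
z\mapsto p^\top q(z)p\ \text{ takes both signs for each }p\ne0. \tag{11}
$$

We use a consequence of unique factorization in $\mathbb R[z]$. A matrix of forms of equal degree that has rank one over $\mathbb R(z)$ equals $ab^\top$, where $a$ and $b$ are homogeneous polynomial vectors. If the matrix is symmetric, it equals $d\,aa^\top$ for a form $d$. To see this, choose $a$ with coprime entries spanning the column space.

First, *no symmetric matrix of quadratic forms of size at least two and rank at most one satisfies (11)*. Indeed, in $d\,aa^\top$ either $d$ or $a$ is constant. In the first case the sign is fixed. In the second, take $p\perp a$.

Thus $q$ has rank two on a dense set $\Omega\subseteq\mathbb R^N$. Its matrix of $2\times2$ minors is symmetric of rank one. It therefore equals $-d\,\omega\omega^\top$, where $\omega=(\omega_{ij})_{i<j}$ and $\deg d+2\deg\omega=4$.

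At each $z\in\Omega$, (10) gives real vectors $x,y$ with $q(z)=xy^\top+yx^\top$. The matrix of minors is then $-(x\wedge y)(x\wedge y)^\top$. Regarding $\omega$ as a skew-symmetric matrix, we obtain

$$
d(z)>0,\qquad \sqrt{d(z)}\,\omega(z)=\pm(xy^\top-yx^\top). \tag{12}
$$

In particular, $q(z)$ and $\omega(z)$ have the same range, a plane $\mathcal L_z$.

These planes have no common line. If they did, a matrix $C\in\mathbb R^{(n-1)\times n}$ with that line as kernel would make $CqC^\top$ of rank at most one. This matrix satisfies (11) and has size $n-1\ge2$, which was excluded above. In particular, $\deg\omega\ne0$.

Suppose $\deg\omega=1$. Then $\omega(z)+\omega(z')=\omega(z+z')$ has rank at most two, so any two of the planes meet nontrivially. Planes that meet pairwise either share a line or lie in a common three-dimensional space. The latter must hold, and (11) forces $n=3$. The normal vector $v=(\omega_{23},-\omega_{13},\omega_{12})^\top$ is then a nonzero linear function of $z$ with $q(z)v(z)=0$.

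Let $\beta(z,z')$ be the polarization of $q$. Differentiating the last identity gives $q(z)v(z')=-2\beta(z,z')v(z)$. The matrix $\beta(z,z')$ is symmetric and equals $\beta(z',z)$, so

$$
v(z')^\top q(z)v(z')=v(z)^\top q(z')v(z). \tag{13}
$$

By (10), there are finite families with $\sum_iq(z_i)\succ0$ and $\sum_jq(z_j')\prec0$. After a small perturbation, $v(z_1)\ne0$. Sum (13) over all pairs $(z_i,z_j')$. The left side is nonnegative and the right side is negative, a contradiction.

Hence $\deg\omega=2$, and we can normalize $d=1$. By (12), $q+\omega$ has rank one on $\Omega$. So $q+\omega=2ab^\top$ for homogeneous polynomial vectors $a,b$, and $q=ab^\top+ba^\top$. By (11), neither vector is constant. Both are therefore linear, say $a=Ez$ and $b=Fz$. ∎

### B. Proof of Proposition 1

Partition $z=(x,u,w)\in\mathbb R^n\times\mathbb R\times\mathbb R$. For $Z\succeq0$, let $X$, $Y$ and $\zeta$ be its $(x,x)$, $(u,x)$ and $(w,w)$ blocks. Then

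$$
\Psi(Z)=AX+XA^\top+BY+Y^\top B^\top+\zeta\Delta,\qquad \Delta=e_{n-1}e_n^\top+e_ne_{n-1}^\top.
$$

Since $(A,B)$ is controllable, both $\Psi$ and $-\Psi$ are stabilizable, already with $\zeta=0$.

To check (2) for both, suppose $\operatorname{rank}Z<n$ and $\sigma\Psi(Z)\prec0$ with $\sigma\in\{1,-1\}$. Choose $f\ne0$ with $Xf=0$. Since $Z\succeq0$, we also have $Yf=0$. Hence $f^\top\Psi(Z)f=2\zeta f_{n-1}f_n$, which gives $\sigma f_{n-1}f_n<0$.

The roots of $f(s)=\sum_{i=1}^nf_is^{i-1}$ sum to $-f_{n-1}/f_n$. So some root $\lambda$ satisfies $\sigma\operatorname{Re}\lambda>0$. Let $g\in\mathbb C^n$ be the coefficient vector of $f(s)/(s-\lambda)$. Then $g\ne0$, $g_n=0$ and $A^\top g=\lambda g+f$. Therefore

$$
\sigma\,g^*\Psi(Z)g=2\sigma\operatorname{Re}(\lambda)\,g^*Xg\ge0,
$$

a contradiction. By Theorem 1, both $\Psi$ and $-\Psi$ have the comparison property. For $n=2$, the two rank tests give (10), which is equivalent to statement 1 of Theorem 4 in every dimension.

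Next, take $p=e_{n-1}-e_n$. Then

$$
z^\top\Psi^*(pp^\top)z=2(x_{n-1}-x_n)(x_n-u)-2w^2.
$$

This form has two negative eigenvalues, so it is not nonnegative on any hyperplane. Hence no state map exists.

Finally, an invertible linear change of $P$ preserves the set $\{z:\Psi(zz^\top)=0\}$. For an operator of the form (4) with $N=n+2$, this set contains the plane on which the state vanishes. In our example it is given by

$$
xy^\top+yx^\top=-w^2\Delta,\qquad y=(x_2,\dots,x_n,u)^\top.
$$

The solutions with $w=0$ form the $x_1$-axis and the $u$-axis. If $w\ne0$, then $x$ and $y$ must be nonzero multiples of $e_{n-1}$ and $e_n$, in some order. The choice $x=ae_n$ gives $a^2=-w^2$, which is impossible. The choice $x=ae_{n-1}$ requires $n=2$. So the set consists of two lines when $n\ge3$, and it is the cone $\{x_2=0,\ x_1u+w^2=0\}$ when $n=2$. Neither contains a plane. ∎
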